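# Termination of Minimum Ratio Canceling is Undecidable, Even for One Planar Network with Quadratic Irrational Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wallacher's minimum ratio canceling algorithm converges geometrically, but McCormick and Shioura (2000) found a network on which it never stops. This paper shows that no algorithm can tell when this happens. We construct one planar maximum flow network on which minimum ratio canceling, with exact cycle selection and maximal steps, simulates a universal Turing machine. The input is written in the capacities, which lie in $\mathbf Z[(\sqrt5-1)/2]$. The same instances work for the maximum capacity augmenting path algorithm of Edmonds and Karp, and their duals work for minimum ratio cut canceling. With integer capacities the flow algorithm is finite, but deciding whether it stops within a given (unary) number of iterations is P-complete on this one network. For general linear programs, termination without a rounding step is undecidable even with integer data.

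**Keywords:** minimum ratio cycle, cycle canceling algorithm, augmenting path, undecidability, maximum flow, minimum cost tension.

## 1 Introduction

The question of whether an augmentation algorithm stops is as old as network flow theory. Ford and Fulkerson [9] showed that with irrational capacities a poor choice of augmenting paths can go on forever, and Zwick [20] found the smallest such networks. Edmonds and Karp [7] proposed two good choices. A path with the fewest arcs gives a strongly polynomial algorithm. A path of maximum capacity gives geometric convergence, and so a polynomial algorithm for integer data. Queyranne [14] showed that the second algorithm can still be infinite for real data.

Both choices have counterparts in cycle canceling. The first becomes the minimum mean rule of Goldberg and Tarjan [10]. The role of the second is played by the *minimum ratio* rule of Wallacher [18], which divides the cost of a cycle by the sum of the reciprocals of its residual capacities. This rule was carried over to generalized flow by Wayne [19], to integer programming by Schulz and Weismantel [16], and to linear programming by McCormick and Shioura [13], who call the algorithm MinRat. It is a main subroutine of the recent circuit augmentation algorithms in [4, 5], and approximate minimum ratio cycles drive the almost-linear flow algorithm of Chen et al. [3].

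McCormick and Shioura adapted Queyranne's network to show that MinRat can be infinite for flows and for tensions. They suggested that a failure of strong polynomiality might be inherent in algorithms built on geometric convergence. Their infinite run is a very orderly one: every three iterations the same configuration returns at a smaller scale. One could therefore hope that all infinite runs are of some recognizable kind, so that the instances on which MinRat is finite could be characterized.

The aim of this paper is to show that no effective characterization exists. Put $r=(\sqrt5-1)/2$, the number used in [13]. Section 3 constructs a fixed planar maximum flow network for which it is undecidable, given capacities in $\mathbf Z[r]$, whether MinRat stops. Irrational capacities are unavoidable here, since every augmenting path algorithm is finite for rational data. For integer capacities the construction instead makes the run P-complete to predict, although a maximum flow in a fixed network takes only a constant number of arithmetic operations to find. Section 4 transfers undecidability to tensions. Section 2 develops the simulation and applies it to general linear programs, where integer data suffice.

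The network result does not depend on using exactly the reciprocal. For $p\ge0$, let *Rule $p$* augment along a path that minimizes the sum of the $(-p)$-th powers of its residual capacities, and let *Rule $\infty$* augment along a path of maximum capacity. Rule 0 is strongly polynomial [7], and Rule 1 is MinRat. We prove that termination over $\mathbf Z[r]$ is undecidable for every $p\in(0,\infty]$. Thus the only member of this family with a decidable termination problem is the one that ignores the sizes of the capacities.

The closest earlier work is [13, 14], together with Backman and Huynh [2], who run the Euclidean algorithm inside the Ford–Fulkerson method by a suitable choice of paths. The simplex method is known to carry out hard computations during its exponentially long, but finite, runs [1, 6, 8]. We borrow two ideas. Our network is a chain of bridges joined by arcs in series, and the instance of [13] is built around such a chain with three bridges. Our encoding of a machine as a piecewise linear map follows Siegelmann and Sontag [17] and Koiran, Cosnard, and Garzon [12].

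The work lies in connecting these two ideas. A network can only add and subtract, and all of the stored numbers must shrink geometrically along with the optimality gap. Meanwhile the greedy rule has to select the right operation at every iteration, and the gap has to become exactly zero if the machine halts.

All of our results concern exact cycle selection and maximal steps. They do not cover variants that add rounding steps, or the relaxed algorithm of [13] with an arbitrary choice of cycles.

## 2 A Simulation by Minimum Ratio Canceling

We use the formulation of [13]:

$$\text{(LP)}\qquad \text{Minimize } c^Tx \quad\text{subject to}\quad Mx=0,\ \ l\le x\le u.$$

A *cycle* is a support-minimal nonzero solution of $Mg=0$. Its *weight* at a feasible $x$ is

$$w_x(g)=\sum_{g(j)>0}\frac{g(j)}{u(j)-x(j)}+\sum_{g(j)<0}\frac{-g(j)}{x(j)-l(j)},$$

where $1/\infty=0$ and $1/0=\infty$. The cycle is *augmenting* if its weight is finite, and *negative* if $c^Tg<0$.

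**Algorithm MinRat**

Step 0: Start from a given feasible $x$.

Step 1: Stop if no augmenting cycle is negative.

Step 2: Choose a negative augmenting cycle $g$ minimizing $c^Tg/w_x(g)$.

Step 3: Move $x$ along $g$ as far as the bounds allow, and return to Step 1.

In all the runs that we construct, the direction chosen in Step 2 is unique, so tie-breaking plays no role.

We first describe the recurrences that MinRat will be made to follow. A *system* consists of finite sets $\Lambda_1,\dots,\Lambda_N$ of linear forms on $\mathbf R^N$ and a number $\gamma\in(0,1/2]$. It defines a positively homogeneous map $F$ by

$$F(z)(j)=\max\big(\{0\}\cup\{\lambda(z)\mid\lambda\in\Lambda_j\}\big).$$

Write $\lambda(z)=\sum_j\lambda_jz(j)$. A *tail* of $\lambda$ at $z$ is a sum $\sum_{j>i}\lambda_jz(j)$, where $\lambda$ has a nonzero coefficient at some $j\le i$ and also at some $j>i$. We call $z$ *regular* if

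(R1) $z(N)>0$, and $z(j+1)\le(1-\gamma)z(j)$ for all $j<N$;

(R2) $F(z)(j)\le z(N)/2$ for all $j$;

(R3) every tail at $z$ of every form in the system is at most $-\gamma z(1)$.

Regularity is preserved by positive scaling. An orbit $z^0,z^1=F(z^0),z^2=F(z^1),\dots$ is *good* if $z^0$ is regular and every $z^q$ is regular or zero. Its *length* is the number of nonzero $z^q$, which may be infinite.

We will store an orbit in $B$ *banks* of $N$ variables each, and overwrite these cyclically. Fix $B\ge2$ such that $2^{-B}\max\{1,\|\lambda\|_1\}<\gamma$ for all forms $\lambda$, and put $k=BN$. A *track* is a pair $\kappa=(\beta,j)$, where $\beta$ is a bank number modulo $B$ and $1\le j\le N$. For a vector $f$ indexed by tracks, let $Af\ge0$ denote the inequalities

$$f(\beta+1,j)\ \ge\ \lambda\big(f(\beta,1),\dots,f(\beta,N)\big)\qquad\text{for all }\beta,\ j,\text{ and }\lambda\in\Lambda_j. \tag{1}$$

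List the entries of an orbit as $a_1,a_2,\dots$, where $a_{qN+j}=z^q(j)$, and assign this term to track $(q\bmod B,j)$. The terms $a_\nu,\dots,a_{\nu+k-1}$ occupy each track exactly once. Call the resulting vector $f^\nu$.

The next lemma shows that $f^1,f^2,\dots$ arise from a greedy process: take the largest variable and decrease it as far as possible.

**Lemma 2.1** *For a good orbit and every $\nu\ge1$, the following hold.*

(i) *$f^\nu\ge0$ and $Af^\nu\ge0$. If $a_\nu=0$, then $f^\nu=0$.*

(ii) *Suppose that $a_\nu>0$. Let $\kappa$ be its track, and put $\delta=a_\nu-a_{\nu+k}$. Then*

$$f^\nu(\kappa')\le(1-\gamma)f^\nu(\kappa)<\delta\qquad\text{for all }\kappa'\ne\kappa. \tag{2}$$

*Moreover $f^{\nu+1}=f^\nu-\delta e_\kappa$, and $\delta$ is the largest step along $-e_\kappa$ that keeps $f\ge0$ and $Af\ge0$.*

**Proof.** Conditions (R1) and (R2), together with $F(0)=0$, give

$$0\le a_{\nu+1}\le(1-\gamma)a_\nu\qquad\text{and}\qquad z^{q+B}(j)\le2^{-B}z^q(N)\le2^{-B}z^q(j). \tag{3}$$

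These imply (2), and all of (i) except $Af^\nu\ge0$.

Write $\nu=qN+i+1$ with $0\le i<N$. In $f^\nu$, bank $q$ holds $z^{q+B}$ in positions $1,\dots,i$ and holds $z^q$ in the other positions. For $q<q'<q+B$, bank $q'$ holds $z^{q'}$.

Consider first an inequality (1) with $\beta=q'$. Its right side is $\lambda(z^{q'})\le z^{q'+1}(j)$. Its left side is $z^{q'+1}(j)$, except that for $q'=q+B-1$ it may be $z^q(j)$, which is at least as large by (3). So the inequality holds.

Now take $\beta=q$, so that the left side is $z^{q+1}(j)$. We may assume that $z^q\ne0$. There are three cases.

- If $\lambda$ is supported on positions greater than $i$, the right side is $\lambda(z^q)\le z^{q+1}(j)$.
- If $\lambda$ is supported on positions at most $i$, the right side is $\lambda(z^{q+B})\le z^{q+B+1}(j)\le z^{q+1}(j)$.
- Otherwise, (R3) and (3) bound the right side by $(-\gamma+2^{-B}\|\lambda\|_1)z^q(1)\le0$.

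This proves (i).

Passing from $f^\nu$ to $f^{\nu+1}$ changes only track $\kappa$, whose new value is $F(z^{q+B-1})(i+1)$. By (i) this step is feasible. The preceding bank holds $z^{q+B-1}$, so the new value either is zero or makes tight an inequality (1) with $f(\kappa)$ on its left side. Hence the step is maximal. ∎

For later use we note that when $\nu\le RN$, this proof needs only that $z^0,\dots,z^{R+B}$ are regular or zero.

### 2.1 Machines as Piecewise Linear Maps

A *two-stack machine* has two stacks, each an infinite string of bits with finitely many ones. An instruction $I$ either pushes a given bit on a stack and jumps to an instruction $I'$, or pops a stack and jumps to $I_0$ or $I_1$ according to the bit read. There is also one halting instruction.

Storing the two halves of a tape on the two stacks simulates a Turing machine. We fix a two-stack machine $\mathcal U$ that simulates a universal Turing machine with polynomial overhead. Whether $\mathcal U$ halts on given initial stacks is undecidable.

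The following is a version of the encoding in [12, 17]. Recall that $r^2=1-r$, so that $\mathbf Z[r]=\{\alpha+\beta r\mid\alpha,\beta\in\mathbf Z\}$ contains $r^{-1}=1+r$.

**Lemma 2.2** *Let $\mathcal R$ be $\mathbf Q$ or $\mathbf Z[r]$. There is a map $\Phi:\mathbf R^d\to\mathbf R^d$ with the following properties.*

(i) *Each coordinate of $\Phi(\sigma)$ is a maximum of finitely many affine functions with coefficients in $\mathcal R$, none of which depends on $\sigma(d)$.*

(ii) *From an input of $\mathcal U$ we can compute $\sigma^0\in\mathcal R^d$ whose iterates $\sigma^{q+1}=\Phi(\sigma^q)$ satisfy $\sigma^q\in[0,1]^d$ and $\sigma^q(d)\in\{0,1\}$.*

(iii) *Some $\sigma^q(d)$ equals 1 if and only if $\mathcal U$ halts. The first such $q$ is at most twice the running time of $\mathcal U$.*

**Proof.** Put $\theta=1/3$ for $\mathbf Q$ and $\theta=r^2$ for $\mathbf Z[r]$. In the second case $1-2\theta=r^3$, so in both cases $\theta$ and $1-2\theta$ are invertible in $\mathcal R$.

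Encode a stack $b_0b_1\cdots$, with $b_0$ on top, by $(1-\theta)\sum_ib_i\theta^i\in[0,1]$. The code is at most $\theta$ if $b_0=0$, and at least $1-\theta$ if $b_0=1$.

Each instruction $I$ has variables $y_{I0},y_{I1},y_{I2}$. When the machine is at $I$, we have $y_{I0}=1$, the variables $y_{I1},y_{I2}$ are the codes of the stacks, and all other variables are zero. The new value of any variable is the maximum of zero and the functions assigned to it below.

Suppose that $I$ pushes $b$ on stack $i$. Assign $\theta y_{Ii}+(1-\theta)b\,y_{I0}$ to $y_{I'i}$, and assign $y_{Ij}$ to $y_{I'j}$ for $j\ne i$.

Suppose that $I$ pops stack $i$. This takes two applications of $\Phi$ and five more variables $y'_0,y'_1,y'_2,\xi,\eta$, which are private to $I$. Assign $y_{Ij}$ to $y'_j$, assign $y_{Ii}-\theta$ to $\xi$, and assign $y_{Ii}-(1-\theta)$ to $\eta$. After one application, the linear expression $b=(\xi-\eta)/(1-2\theta)$ equals the top bit. Put

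$$v_i=\big(y'_i-(1-\theta)b\big)/\theta,\qquad v_j=y'_j\quad(j\ne i).$$

These values lie in $[0,1]$ and describe the configuration after the pop. Assign $v_j-b$ to $y_{I_0j}$, and assign $v_j+b-1$ to $y_{I_1j}$. The correct branch receives $v_j$, and the other receives a nonpositive number.

The functions contributed by any instruction are nonpositive when its own variables are zero. Hence $\Phi$ follows the machine. Finally, let $\sigma(d)$ be the variable $y_{I0}$ of the halting instruction. ∎

Call $\sigma$ *legal* if $\sigma\in[0,1]^d$, $\Phi(\sigma)\in[0,1]^d$, and $\sigma(d)\in\{0,1\}$. A system *simulates* $\Phi$ if there are an affine map $Z:\mathbf R^d\to\mathbf R^N$ and a number $\rho>0$ such that, for every legal $\sigma$, the vector $Z(\sigma)$ is regular and

$$F(Z(\sigma))=\begin{cases}\rho\,Z(\Phi(\sigma))&\text{if }\sigma(d)=0,\\ 0&\text{if }\sigma(d)=1.\end{cases} \tag{4}$$

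In this case the orbit of $Z(\sigma^0)$ is $z^q=\rho^qZ(\sigma^q)$ up to and including the first $q$ with $\sigma^q(d)=1$, and is zero afterwards. So the orbit is good, and it has finite length exactly when $\mathcal U$ halts.

### 2.2 Specialization to Linear Programs with Integer Data

When arbitrary rational coefficients are allowed, a simulating system is easy to find.

**Lemma 2.3** *For $\mathcal R=\mathbf Q$, the map $\Phi$ is simulated by a rational system with a rational map $Z$.*

**Proof.** Put $N=d+2$, $\gamma=1/(4d)$, $\rho=1/8$, and

$$Z(\sigma)=\big(4d,\ \ 4d-2+\sigma(1),\ \ 4d-4+\sigma(2),\ \dots,\ 2d+\sigma(d),\ \ d\big).$$

For legal $\sigma$, consecutive entries differ by at least one, which gives (R1).

Each $Z(\Phi(\sigma))(j)$ is a maximum of affine functions $\psi(\sigma)$. For every such $\psi$, put into $\Lambda_j$ a form with

$$\lambda(Z(\sigma))=\psi(\sigma)/8-d\,\sigma(d)\qquad\text{for all }\sigma.$$

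This identity determines the $d$ middle coefficients of $\lambda$, and imposes one linear equation on the first and last. We can therefore make the last coefficient so negative that all tails are at most $-1$ for $\sigma\in[0,1]^d$, and then solve for the first. This gives (R3). Since $\psi(\sigma)\le4d$ for legal $\sigma$, we also get (4) and (R2). ∎

**Theorem 2.4** *There is a fixed instance of* (LP), *with integral $M$ and $c$, $l=0$, $u=+\infty$, and optimal solution $0$, for which it is undecidable whether* MinRat *stops from a given integral feasible point.*

**Proof.** Take the matrix $A$ of the system in Lemma 2.3, and scale its rows to be integral. Let $L$ be its number of rows and $\Delta$ its largest absolute entry. Fix an integer $\mu>4\Delta L/\gamma$.

The variables of (LP) are $\mu$ copies of $f$, constrained to be equal, and a vector $y$, constrained to equal $Af$. All variables are nonnegative, and the objective is $\sum_\kappa f(\kappa)$. Start at the point given by $f^1$, after scaling the orbit so that $f^1$ is integral.

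Suppose that MinRat has reached $f=f^\nu\ne0$. Take $\kappa$ and $\delta$ from Lemma 2.1, and put $a=f(\kappa)$. A direction is determined by its $f$-part $g$, and $g=-e_\kappa$ is a negative augmenting cycle. Normalize any negative augmenting cycle by $\sum_{\kappa'}g(\kappa')=-1$, so that MinRat minimizes

$$w(g)=\mu\sum_{\kappa'}\frac{g(\kappa')^-}{f(\kappa')}+\sum_{\ell}\frac{(Ag)(\ell)^-}{y(\ell)}.$$

Here $\xi^-=\max\{0,-\xi\}$, and terms with zero numerator are omitted. Put $\epsilon=\sum_{\kappa'\ne\kappa}|g(\kappa')|$. Then $\|g+e_\kappa\|_1\le2\epsilon$.

By (2), we have $1/f(\kappa')\ge(1+\gamma)/a$ for $\kappa'\ne\kappa$. Also $g(\kappa)^-\ge1+\sum_{\kappa'\ne\kappa}g(\kappa')$. Hence the first term of $w(g)$ is at least $\mu(1+\gamma\epsilon)/a$.

In the second term keep only the rows with $A(\ell,\kappa)>0$. For these rows, $y(\ell)\ge\delta\ge a/2$ and $(Ag)(\ell)^-\ge A(\ell,\kappa)-2\Delta\epsilon$. Therefore

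$$w(g)-w(-e_\kappa)\ \ge\ (\mu\gamma-4\Delta L)\,\epsilon/a,$$

which is positive unless $g=-e_\kappa$.

So MinRat chooses $-e_\kappa$, and by Lemma 2.1 it moves to $f^{\nu+1}$. It stops exactly when some $f^\nu$ is zero, that is, exactly when $\mathcal U$ halts. ∎

In particular, the rounding step in the proof of the polynomial bound [13, Theorem 2.4] cannot be omitted, and one cannot decide for which instances it is needed.

## 3 Specialization to the Maximum Flow Problem

We regard a maximum flow problem from $s$ to $t$ as a minimum cost flow problem in the usual way. All lower bounds are zero, a return arc $(t,s)$ has cost $-1$ and infinite capacity, and all other arcs have cost zero. We always start from the zero flow.

A negative augmenting cycle consists of the return arc and a simple augmenting path. Thus the flow version of MinRat, called MinRat-F in [13], is Rule 1. Rule $\infty$ cancels a cycle that improves the objective the most.

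A network will only be able to represent forms with coefficients $0$ and $\pm1$. The main step is to show that these suffice. Multiplication by a fixed element of $\mathbf Z[r]$ is done by keeping many copies of both $\sigma(i)$ and $r\sigma(i)$. The identity $1-r-r^2=0$ then lets us push the tails of a form down without changing its value.

**Lemma 3.1** *For $\mathcal R=\mathbf Z[r]$, the map $\Phi$ is simulated by a system whose forms have coefficients in $\{0,\pm1\}$, with a map $Z$ whose coefficients lie in $\mathbf Z[r]$.*

*Moreover, there is an $\epsilon>0$ such that, for every legal $\sigma$, each $z$ with $\|z-Z(\sigma)\|_\infty\le\epsilon$ is regular, and has $F(z)=0$ if $\sigma(d)=1$.*

**Proof.** Let $\rho$ be a power of $r$ with $\rho\le1/(40d)$. Consider the finitely many numbers $\rho r^e\varphi_i$, where $e\in\{0,1\}$ and $\varphi_i$ is the coefficient of $\sigma(i)$ in one of the affine functions $\varphi$ defining $\Phi$. Choose a positive integer $K$ such that each of them equals $\alpha+\beta r$ with integers $|\alpha|,|\beta|\le K$.

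Put $G=2dK$ and $n=GH$, where $H$ is a large integer to be fixed below. Let $V=\{9n+1,\dots,10n\}$.

*The map $Z$.* We take $N=3n+G$. The entries of $Z(\sigma)$ come in four groups, each listed in decreasing order.

| group | entries | range for $\sigma\in[0,1]^d$ |
|---|---|---|
| top | $v$, for $v\in V$ | $(9n,10n]$ |
| data | $9n-2gH+Hr^{e}\sigma(i)$, for $g=1,\dots,G$ | $[7n,9n)$ |
| middle | $rv$, for $v\in V$ | $(5.5n,6.2n)$ |
| bottom | $r^2v$, for $v\in V$ | $(3.4n,3.9n)$ |

Each data position $g$ carries a label $(i,e)\in\{1,\dots,d\}\times\{0,1\}$, and each label is used $K$ times. Consecutive entries differ by at least $r^2>1/3$, so (R1) holds with $\gamma=1/(40n)$.

*The forms.* Each $Z(\Phi(\sigma))(j)$ is a maximum of affine functions $\psi(\sigma)$. Outside the data group there is just one, a constant. In the data group they are the functions $9n-2gH+Hr^e\varphi(\sigma)$, where $\varphi$ runs over the functions defining coordinate $i$ of $\Phi$. For every such $\psi$ we put into $\Lambda_j$ a form satisfying

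$$\lambda(Z(\sigma))=\rho\,\psi(\sigma)-KH\sigma(d)\qquad\text{for all }\sigma. \tag{5}$$

Since $\psi$ does not depend on $\sigma(d)$, the right side of (5) can be written as

$$\rho\,\psi(0)+H\sum_i(\alpha_i+\beta_ir)\sigma(i),$$

with integers $|\alpha_i|,|\beta_i|\le K$. Give coefficient $\operatorname{sign}(\alpha_i)$ to $|\alpha_i|$ of the positions labeled $(i,0)$, and coefficient $\operatorname{sign}(\beta_i)$ to $|\beta_i|$ of those labeled $(i,1)$. The other data positions get zero. This produces the required dependence on $\sigma$, plus an integer of absolute value at most $9nG$.

It remains to produce a constant $\alpha+\beta r\in\mathbf Z[r]$ from the other three groups. The number $\rho\psi(0)$ is a sum of at most two terms. Each is an integer of size at most $10n$ times an element of a finite subset of $\mathbf Z[r]$ that does not depend on $H$. Hence $|\alpha|,|\beta|\le Cn$ for an integer $C$ that depends on neither $H$ nor $\psi$. We may assume that $C\ge30G$.

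Put $E=(C+100)n$. Then

$$\alpha+\beta r=(E+\alpha)-(E-\beta)\,r-E\,r^2, \tag{6}$$

and the three integers $E+\alpha$, $E-\beta$, and $E$ lie in $[100n,(2C+100)n]$.

We claim that for large $H$, every integer in this range is a sum of distinct members of $V$. The sums of $h\le n$ distinct members are exactly the integers from $9nh+h(h+1)/2$ to $10nh-h(h-1)/2$. The ranges for $h$ and $h+1$ leave no gap when $n(h-9)\ge h^2+h$. For large $n$ this holds for all $10\le h\le C+12$, and these ranges cover $[100n,(2C+100)n]$. Fix $H$ accordingly.

Now give coefficient $+1$ to a set of top positions whose values of $v$ add up to $E+\alpha$. Give coefficient $-1$ to a set of middle positions whose values of $v$ add up to $E-\beta$, and to a set of bottom positions whose values of $v$ add up to $E$. The remaining coefficients are zero. By (6), the resulting form satisfies (5).

*Verification.* Let $\sigma$ be legal, so that $\psi(\sigma)\le10n$. If $\sigma(d)=0$, then (5) gives $F(Z(\sigma))=\rho Z(\Phi(\sigma))$. If $\sigma(d)=1$, then every form has value at most

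$$10n\rho-KH\ \le\ \frac n{4d}-\frac n{2d}\ <\ 0.$$

This proves (4). In both cases every form has value at most $n/4$, which gives (R2).

For (R3), consider where the cut defining a tail falls.

- If it falls after the last data position, then the tail has at least one nonzero coefficient, and all of these are $-1$. The tail is at most $-3n$.
- If it falls earlier, but after the last top position, then the tail includes the whole bottom group. It is at most $9nG-Er^2\le9nG-(30G+100)n/3\le-3n$.
- If it falls inside the top group, then the omitted part is a nonempty sum of top entries. The tail is at most $n/4-9n\le-3n$.

Since $\gamma Z(\sigma)(1)=1/4$, this proves (R3).

The inequalities (R1)–(R3), and the negativity of all forms when $\sigma(d)=1$, have been verified with positive margins that do not depend on $\sigma$. The last assertion follows because $F$ and all tails are Lipschitz functions of $z$. ∎

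We now build the network. Let $A$ be the matrix of (1) for the system in Lemma 3.1. Its entries lie in $\{0,\pm1\}$, because the two sides of (1) involve different banks. Let $L$ be its number of rows. Besides the $k$ ordinary tracks we use a *starter* track $*$, and set $A(\ell,*)=+1$ for all $\ell$. The notation $Af$ continues to refer to the ordinary tracks only.

Take nodes $s=h_0,h_1,\dots,h_L=t$. For each row $\ell$, take two more nodes $u_\ell,v_\ell$ and a *bridge* arc $(u_\ell,v_\ell)$. A *chain* is a directed path of $\mu$ arcs with new internal nodes. For each row $\ell$ and each track $\kappa$, including the starter, add two chains as in Table 1.

Table 1: The chains of track $\kappa$ at row $\ell$

| $A(\ell,\kappa)$ | first chain | second chain | use of the bridge |
|---|---|---|---|
| $+1$ | $h_{\ell-1}$ to $u_\ell$ | $v_\ell$ to $h_\ell$ | forward |
| $-1$ | $h_{\ell-1}$ to $v_\ell$ | $u_\ell$ to $h_\ell$ | backward |
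| $0$ | $h_{\ell-1}$ to $u_\ell$ | $u_\ell$ to $h_\ell$ | none |

The chains of track $\kappa$, together with the indicated bridges, form a simple $s$-$t$ path $Q_\kappa$. Up to parallel chains, the part of the network belonging to row $\ell$ is a quadrilateral with the diagonal $(u_\ell,v_\ell)$. So the network is planar, even with the return arc. Denote it by $\mathcal N_\mu$.

Given a good orbit, put $\Omega=2\|f^1\|_1$ and assign capacities as follows.

- Each arc in a chain of an ordinary track $\kappa$ has capacity $f^1(\kappa)$.
- Each arc in a chain of the starter has capacity $\Omega$.
- Bridge $\ell$ has capacity $\Omega+(Af^1)(\ell)$.

**Lemma 3.2** *Suppose that $p=\infty$, or that $0<p<\infty$ and*

$$\mu\big(1-(1-\gamma)^p\big)>L. \tag{7}$$

*Then Rule $p$ first augments along $Q_*$. After that it makes one augmentation for each nonzero term $a_\nu$, along the path of the track of $a_\nu$, and it makes no others. Every choice of path is unique.*

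**Proof.** We begin with a claim. Suppose that the chains of some track $\kappa$ have forward residual capacity $a>0$, that all other chains have forward residual capacity at most $a'=(1-\gamma)a$, and that $Q_\kappa$ has capacity greater than $a'$. Then Rule $p$ must choose $Q_\kappa$.

The chains form $2L$ consecutive layers. A simple $s$-$t$ path traverses completely every chain that it enters, and it crosses each layer forward once more often than backward. If its only forward chains belong to $\kappa$, then it crosses each layer forward just once, and so never backward. Such a path is $Q_\kappa$. Hence every other augmenting path uses a chain of another track in the forward direction.

It follows that every other path has capacity at most $a'$, which proves the claim for $p=\infty$. For finite $p$, every other path has length at least $(2L-1)\mu a^{-p}+\mu(a')^{-p}$. The length of $Q_\kappa$ is at most $2L\mu a^{-p}+L(a')^{-p}$. The difference is at least

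$$(a')^{-p}\Big(\mu\big(1-(1-\gamma)^p\big)-L\Big)>0,$$

and the claim follows.

At the zero flow the claim applies to the starter, with $a=\Omega$. So the first iteration sends $\Omega$ units along $Q_*$. We now show by induction that before iteration $\nu+1$ the following hold:

- the chains of the starter are saturated;
- the chains of each ordinary track $\kappa$ have forward residual capacity $f^\nu(\kappa)$;
- bridge $\ell$ has forward residual capacity $(Af^\nu)(\ell)$.

This is true for $\nu=1$. Assume it for $\nu$. If $a_\nu=0$, then $f^\nu=0$. All arcs leaving $s$ are then saturated, and the algorithm stops.

Otherwise take $\kappa$ and $\delta$ from Lemma 2.1. Since $0\le f^\nu\le f^1$, the flow on bridge $\ell$ is

$$\Omega+\big(A(f^1-f^\nu)\big)(\ell)\ \ge\ \Omega-\|f^1\|_1\ \ge\ f^\nu(\kappa).$$

So the backward bridges do not restrict $Q_\kappa$. Its capacity is the minimum of $f^\nu(\kappa)$ and of the numbers $(Af^\nu)(\ell)$ with $A(\ell,\kappa)=1$. By Lemma 2.1 (ii) this minimum is $\delta$.

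By (2) the claim applies, and the algorithm sends $\delta$ units along $Q_\kappa$. This lowers the forward residual capacity of the chains of $\kappa$ by $\delta$, and that of bridge $\ell$ by $A(\ell,\kappa)\delta$. Since $f^{\nu+1}=f^\nu-\delta e_\kappa$, the induction is complete. ∎

Apply Lemma 3.2 to the orbit of $Z(\sigma^0)$. The capacities come from $Z(\sigma^0)$ by a fixed number of additions, subtractions, and comparisons. They therefore lie in $\mathbf Z[r]$ and can be computed from the input of $\mathcal U$. The number of iterations is one more than $N$ times the length of the orbit, so it is finite exactly when $\mathcal U$ halts. Finally, a value of $\mu$ that satisfies (7) for one exponent satisfies it for all larger ones. We have proved our main result.

**Theorem 3.3** *For every $p_0>0$ there is a fixed planar maximum flow network with the following property. From any Turing machine and input we can compute capacities in $\mathbf Z[r]$ such that, for every $p\in[p_0,\infty]$, Rule $p$ started at the zero flow stops if and only if the machine halts.*

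*In particular, for capacities in $\mathbf Z[r]$ on one fixed planar network, termination is undecidable both for* MinRat-F *and for the maximum capacity augmenting path algorithm.*

Each iteration of these two algorithms can be carried out exactly for such data. A computable bound on the lengths of their finite runs would therefore decide termination. Hence there is no such bound in terms of the encoding length of the capacities, where $\alpha+\beta r$ is encoded by the integers $\alpha$ and $\beta$.

For integer capacities MinRat-F stops after polynomially many iterations [18]. The simulation survives in this setting for a number of steps proportional to the number of bits in the capacities. To state this, fix the network of Theorem 3.3 with $p_0=1$, and break ties by any fixed order on its paths. We refer to [11] for P-completeness.

**Theorem 3.4** *The following problem is* P*-complete under* NC *reductions: given integer capacities for this network in binary, and a number $T$ in unary, decide whether* MinRat-F *stops within $T$ iterations. The same is true for the maximum capacity algorithm.*

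**Proof.** The problem is in P, since we can run $T$ iterations.

Consider any language in P and a word $\omega$. Give $\mathcal U$ the word $\omega$ and a program that halts on words in the language and loops on all others. There is a number $R$, polynomial in $|\omega|$, such that the orbit of $Z(\sigma^0)$ has length at most $R$ in the first case and infinite length in the second.

Take $\epsilon$ and $\rho$ from Lemma 3.1. Compute an integer $S=O(R)$ and an integral vector $\tilde z^0$ with

$$\big\|2^{-S}\tilde z^0-Z(\sigma^0)\big\|_\infty\le\epsilon\,(\rho/N)^{R+B+1}.$$

This can be done in NC. Indeed, the entries of $\sigma^0$ are sums of powers of $r$. The coefficients of these powers in $\mathbf Z[r]$ are Fibonacci numbers up to sign, and ratios of consecutive Fibonacci numbers approximate $r$ with exponentially small error. All the Fibonacci numbers needed are obtained by powering a $2\times2$ integer matrix.

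The forms have coefficients $0,\pm1$. So the orbit $\tilde z^q$ is integral, and $F$ has Lipschitz constant at most $N$ in the maximum norm. Hence

$$\big\|2^{-S}\rho^{-q}\tilde z^q-Z(\sigma^q)\big\|_\infty\le\epsilon$$

for $q\le R+B+1$, up to and including the first $q$ with $\sigma^q(d)=1$. Define the capacities from the orbit $\tilde z^q$, which takes a fixed number of further additions, subtractions, and comparisons.

If $\omega$ is in the language, the last assertion of Lemma 3.1 shows that this orbit is good and has length at most $R$. The algorithm then stops within $T=1+RN$ iterations.

Otherwise $\tilde z^0,\dots,\tilde z^{R+B+1}$ are all regular. By the remark after Lemma 2.1, the induction in Lemma 3.2 is valid for $\nu\le(R+1)N$. The algorithm then makes more than $T$ iterations. ∎

## 4 Specialization to the Dual Problem on Tensions

A *tension* in a directed graph is a vector of differences of node potentials across the arcs. The minimum cost tension problem is the case of (LP) in which the solutions of $Mx=0$ are the tensions. The cycles of $M$ are then the minimal cuts, and MinRat becomes the minimum ratio cut canceling algorithm MinRat-T of [13].

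As in [13], we pass to tensions by planar duality. The network $\mathcal N_\mu$, including its return arc, is connected and planar. Under the natural correspondence of arcs, its circulations are exactly the tensions of its directed planar dual (see Rockafellar [15]).

Give each dual arc the cost and bounds of the corresponding primal arc. The two problems then have the same linear space, bounds, and objective. The definition of MinRat involves nothing else, so the two runs from the zero vector are identical. Theorem 3.3 therefore gives:

**Theorem 4.1** *There is a fixed planar directed graph, with costs in $\{0,-1\}$ and zero lower bounds, for which the following is undecidable: given upper bounds in $\mathbf Z[r]\cup\{+\infty\}$, determine whether* MinRat-T *stops when started at the zero tension.*
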